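# Planning with a Limited Number of Action Switches in Smooth Nonlinear Systems: Minimax Rates by Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted optimal control of deterministic sampled systems with finitely many actions. A planner may simulate $n$ transitions, along sequences that start at the initial state and switch action at most $S$ times. It may then return any sequence. The state dimension is arbitrary. In some norm, the vector field and the rewards have $r\ge2$ bounded derivatives near the reachable set, and trajectories separate no faster than $\mu$ times the discount rate. We show that the minimax loss is

$$\zeta^{\min\{r,\,1/\mu\}},\qquad \zeta=S^{-2}+(\log n)^{-r},$$

up to powers of $\log(1/\zeta)$. The upper bound holds for all sampling periods $\Delta\in[n^{-1/2},1]$. The lower bound holds for $\Delta\le c\sqrt\zeta$, when the derivative bound exceeds a constant. The planner extrapolates: from sequences with few switches, it predicts the value of every sequence. When $n$ instead bounds the total running time and no switch limit is imposed, we obtain the loss $(\log n)^{-\alpha+o(1)}$ with $\alpha=\min\{r/\mu,\,2r-1/2\}$. This exponent is optimal under the randomized exponential time hypothesis.

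**Keywords:** optimal control, planning, switch constraints, minimax rates, computational complexity.

## 1. Introduction

Planning algorithms choose actions by simulating sequences from the current state. Their guarantees relate the simulation budget to near-optimality, and do not depend on the state dimension [2, 3]. For optimistic planning in deterministic systems (OPD) [2], the worst-case budget is exponential in the number of steps in the horizon. The guarantee therefore deteriorates when a physical system is sampled faster.

Máthé, Buşoniu, Munos and De Schutter [1] reduce this cost by searching only sequences with at most $S$ switches. Their algorithm, OSP, converges quickly to the best value $v_S^*$ among these sequences. Their adaptive variant aims at the unconstrained optimum $v^*$, and is analyzed in special cases. This leads to the question studied here: *how close to $v^*$ can any planner get, if it may run $n$ simulations with at most $S$ switches?*

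We answer it for sampled systems with $r\ge2$ bounded derivatives. To describe the answer, suppose that the discount rate is at least $r$ times the rate at which trajectories separate. Suppose also that sampling is fast, and ignore logarithms of the accuracy.

First, the switch limit costs $S^{-2r}$ in the worst case. In comparison, $v^*-v_S^*$ can be of order $S^{-2}$ however smooth the system is. Thus the switch-limited tree contains enough information to construct sequences much better than any in the tree. The constructed sequence may have more than $S$ switches, so the result concerns limits imposed on the search and not on the actuator.

Second, the budget costs $(\log n)^{-r^2}$. An algorithm that we call *extrapolated switch-limited planning* (ESP) attains both rates at once, using only rewards. No planner that simulates from the initial state does better, even if it knows the dynamics.

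Third, if all computation is charged to the budget, the exponent $r^2$ becomes $2r-1/2$. We give an algorithm with this exponent, and prove it optimal under the randomized exponential time hypothesis. Under that hypothesis, counting simulations therefore understates the cost of planning. We also determine all three exponents for weaker discounting.

The closest minimax result that we know is by Belomestny [4], for estimating the value of a nonexpansive Lipschitz problem with a generative model. In high dimension its cost is exponential in the effective horizon, which is about $1/\Delta$ here. Exponential dependence on the horizon is also shown in [5] for a class of sampling-based controllers. For differentially flat systems, [6] gives trees of size exponential in the inverse accuracy, which can be pruned to a size exponential in the dimension. These results do not give rates that improve with higher smoothness. In numerical control, rounding to a coarse grid has first-order error [7], and matching iterated integrals of the input gives higher orders [8, 9]. Matching to order $r$ leads to the exponent $r$. The passage from $r$ to $r^2$ comes from extrapolation.

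Several of our tools are borrowed. Lemma 3 uses a discrete Chen–Fliess expansion [10], expressed through binomial equivalence of words [11, 12]. Lemma 2 adapts the exchange argument of Eisenbrand and Shmonin [13]. The extrapolation formula is a nested version of the anchored decomposition of multivariate functions [14]. Section 4 uses the sampling and linear programming method for dense quadratic problems [15, 16].

Section 2 defines the problem class. Section 3 presents and analyzes ESP, and Section 4 treats running time. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Background: Sampled Control Problems and Switch-Limited Planners

Let $U$ be a set of $M\ge2$ actions and $\Delta\in(0,1]$ the sampling period. Time is scaled so that the discount factor is $\gamma=e^{-\Delta}$. Given $x_0\in\mathbb R^d$, an action sequence $w=(u_0,u_1,\dots)$ has the trajectory and normalized value

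$$x_{k+1}=f(x_k,u_k)=x_k+\Delta F(x_k,u_k),\qquad v(w)=(1-\gamma)\sum_{k\ge0}\gamma^k\rho(x_k,u_k),\tag{1}$$

where $\rho\in[0,1]$. Write $v^*=\sup_w v(w)$, and $v_H$ for the sum over $k<H$. A finite sequence $w$ has *duration* $|w|\Delta$, and $\Phi_w$ denotes the map from its initial to its final state.

**Definition 1.** Fix an integer $r\ge2$ and numbers $\mu,B>0$. The class $\mathcal C_\Delta$ consists of the problems (1), in any dimension, for which $F$ and $\rho$ are $C^r$ in $x$ and the following holds in some norm. For all $u$, and all $x$ within distance 1 of a state reachable from $x_0$,

$$\|D^iF(x,u)\|\le B,\quad \|D^i\rho(x,u)\|\le B\quad(0\le i\le r),\qquad \|Df(x,u)\|\le e^{\mu\Delta}.\tag{2}$$

Derivatives are taken in $x$ and carry the induced multilinear norms.

**Definition 2.** An *$(n,S)$-planner* simulates at most $n$ transitions in total, along sequences that start at $x_0$ and have at most $S$ switches, where $1\le S\le\infty$. It may be adaptive and randomized, and it knows $\Delta,M,r,\mu,B$. It returns an arbitrary sequence $w$, continued by a fixed action if finite. Its *loss* is $v^*-\mathbb E\,v(w)$. A *reward-only* planner observes just the simulated rewards. An *informed* planner also knows $f$ and $x_0$.

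OPD and OSP are reward-only planners. Throughout, we write

$$\theta=\min\{r,1/\mu\},\qquad \zeta=S^{-2}+(\log n)^{-r}.$$

Positive constants $c,C$ depend only on $M,r,\mu,B$, and may change from line to line.

## 3. Extrapolated Switch-Limited Planning

ESP divides the horizon into blocks and uses a small set of macro actions on each block. It measures what changes when up to $r$ parts of a sequence are resolved more finely. Adding up these measured changes predicts the value of a sequence that is fully resolved everywhere.

In Sections 3 and 4 we take $\mu=1/\theta$, which can only enlarge the class. Fix a parameter $\delta>0$ smaller than a suitable constant, and set

$$L=\log(1/\delta),\qquad T=\theta(L-2\log L).$$

The notation $a\lesssim b$ means $a\le CL^Cb$. Then

$$e^{-T}\lesssim\delta^\theta,\qquad \delta e^{\mu T}=L^{-2}.\tag{3}$$

We first remove very small sampling periods.

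**Lemma 1.** Suppose $\Delta<\delta^{2r+2}$, and hold each action for $m=\lceil\delta^{2r+2}/\Delta\rceil$ steps. The held sequences form a problem in $\mathcal C_{m\Delta}$, with $B$ replaced by $C$. Every sequence can be rounded, without knowledge of the problem, to a held sequence whose value differs by $\lesssim\delta^\theta$.

*Proof.* The held vector field and reward are weighted averages of $F$ and $\rho$ along $m$ steps. Their derivatives are bounded by $C$ within distance $1/2$ of the reachable set, where the held dynamics also expand by at most $e^{\mu m\Delta}$. Doubling the norm restores the distance 1.

Cut a sequence into groups of $m\lceil\delta^{-r-1}\rceil$ steps. Their duration $\tau$ is of order $\delta^{r+1}$. In each group, round the action counts $n_u$ up or down to multiples of $m$, keeping their sum, and sort the actions. The map of a group is $x+\Delta\sum_un_uF(x,u)+O(\tau^2)$, so it changes by $O(\tau^2+m\Delta)=O(\tau\delta^{r+1})$.

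By (2) and (3), the two trajectories stay within $CT\delta^{r+1}e^{\mu T}\le C\delta^r$ of each other until time $T$. Freezing the state and discount at the start of each group shows that the values differ by $O(\delta^r+e^{-T})$. ■

From now on in Sections 3 and 4, we may assume $\Delta\ge\delta^{2r+2}$.

### 3.1. Macro Actions with Few Switches

Let $\binom we$ count the occurrences of $e$ as a not necessarily contiguous subsequence of $w$. Two sequences of equal length are *$p$-equivalent* if these counts agree for all $|e|\le p$. Sequences of length $m$ form at most $(m+1)^C$ classes when $p\le r$. The class of a concatenation is determined by the classes of its parts, because

$$\binom{ww'}{e}=\sum_{e=e'e''}\binom{w}{e'}\binom{w'}{e''}.$$

A *run* is a maximal constant segment of a sequence.

**Lemma 2.** Every sequence of length $m$ is 2-equivalent to one with at most $2M^2\log_2(m+1)$ runs.

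*Proof.* Take a member of the class with the fewest runs, and fix an action $u$. Attach a vector in $\{0,\dots,m\}^M$ to each run of $u$. Its coordinate $u$ is 1, and its coordinate $u'\ne u$ counts the earlier occurrences of $u'$.

If $u$ has more than $M\log_2(m^2+1)$ runs, two different sets of runs have equal vector sums. After removing their intersection, they are disjoint, nonempty and of equal size. Shorten each run of the first set by one, and lengthen each run of the second by one. This preserves the action counts and every $\binom{w}{u'u}$, hence all counts of length at most two. Repeating until a run disappears contradicts minimality. ■

Let $\ell$ and $\ell_0$ be the largest powers of two with $\ell\Delta\le\delta^{1/r}$ and $\ell_0\Delta\le\delta^{1/2}$. Either is set to 1 if there is no such power.

For each $r$-equivalence class of sequences of length $m\in\{1,2,4,\dots,\ell\}$, choose one member. Cut it into pieces of length $\min\{m,\ell_0\}$, and replace each piece by a 2-equivalent one with the fewest runs. The result is the *macro action* of the class. We write $\widehat w$ for the macro action of the class of $w$.

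There are at most $\delta^{-C}$ macro actions. They can be found in time $\delta^{-C}$ by building the classes one action at a time, keeping a member with the fewest runs for each class and last action.

**Lemma 3.** Let $w$ have length at most $\ell$ and duration $\tau$. Obtain $w'$ from a sequence $r$-equivalent to $w$ by cutting it into pieces of length at most $\ell_0$ and replacing each piece by a 2-equivalent one. Then, within distance $1/4$ of the reachable set,

$$\|D^i(\Phi_{w'}-\Phi_w)\|\le C\tau\,\delta^{1-i/r},\qquad 0\le i\le r.$$

*Proof.* Sequences of length one are never changed, so assume $2\Delta\le\tau\le\delta^{1/r}$. All points used below are within $C\delta^{1/r}$ of the starting point. Hence (2) applies, and the state maps have derivatives of orders $1,\dots,r$ bounded by $C$. Define

$$\mathcal D_ug(x)=\frac{g(f(x,u))-g(x)}{\Delta}=\int_0^1Dg\big(x+s\Delta F(x,u)\big)F(x,u)\,ds,$$

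and $g_e=\mathcal D_{e_1}\cdots\mathcal D_{e_j}\mathrm{id}$ for $e=(e_1,\dots,e_j)$. Since $g_u=F(\cdot,u)$, the function $g_e$ has bounded derivatives of orders $0,\dots,r+1-j$ when $1\le j\le r+1$.

Let $w_{<k}$ be the prefix of length $k$. Telescoping gives $g\circ\Phi_w=g+\Delta\sum_k(\mathcal D_{u_k}g)\circ\Phi_{w_{<k}}$. Iterating this identity,

$$\Phi_w=\sum_{|e|\le q}\Delta^{|e|}\binom we g_e+\Delta^{q+1}\sum_{k_0<\dots<k_q}g_{u_{k_0}\cdots u_{k_q}}\circ\Phi_{w_{<k_0}}.$$

Take $q=\min\{p,r-i\}$. The first sum is the same for all $p$-equivalent sequences. So, for $\tilde w$ $p$-equivalent to $w$,

$$\|D^i(\Phi_{\tilde w}-\Phi_w)\|\le C\tau^{1+\min\{p,\,r-i\}}.\tag{4}$$

With $p=0$, this proves the lemma for $i=r$. Now let $i<r$. With $p=r$, (4) bounds the effect of passing to an $r$-equivalent sequence.

A changed piece has duration $\tau'\le\delta^{1/2}$. By (4) with $p=2$, the derivatives of its map of orders $j\le i$ change by at most $C\tau'\delta^{\min\{1,(r-j)/2\}}\le C\tau'\delta^{1-i/r}$. Replace the pieces one at a time, using

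$$G\circ\Phi^1-G\circ\Phi^0=\int_0^1DG(\Phi^s)(\Phi^1-\Phi^0)\,ds,\qquad \Phi^s=(1-s)\Phi^0+s\Phi^1,\tag{5}$$

where $G$ is the map of the later pieces. Differentiating $i$ times and summing the durations $\tau'$ proves the claim. ■

### 3.2. The Algorithm

Let $H$ be the largest multiple of $\ell$ with $H\Delta\le T$. Divide the steps $[0,H)$ into *blocks* of length $\ell$. Let $\mathcal I$ consist of all intervals of length at least two obtained from blocks by repeated halving, including the blocks themselves if $\ell\ge2$. With $\tau_I=|I|\Delta$,

$$Z:=\sum_{I\in\mathcal I}\tau_I\le T\log_2\ell\lesssim1.\tag{6}$$

Call $Q\subseteq\mathcal I$ *closed* if it contains every interval of $\mathcal I$ that includes one of its members. Starting from the blocks and halving the intervals in $Q$ partitions $[0,H)$ into *cells*. Given $w\in U^H$, let $w_Q$ be obtained by replacing the part of $w$ on each cell with its macro action. In particular, $w_{\mathcal I}=w$.

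Below, $A$ always denotes a family of pairwise disjoint intervals of $\mathcal I$. Let $\bar A$ be the smallest closed set containing it, and $\tau_A=\prod_{I\in A}\tau_I$. For a function $g$ on $U^H$, define

$$\partial_Ag(w)=\sum_{A'\subseteq A}(-1)^{|A'|}g(w_{\bar A\setminus A'}),\qquad \mathcal E_qg=\sum_{|A|\le q}\partial_Ag.$$

ESP has two steps.

1. For each partition given by a set $\bar A\setminus A'$ with $A'\subseteq A$ and $|A|\le r$, simulate every assignment of macro actions to its cells.
2. Return a sequence $w\in U^H$ that maximizes $\mathcal E_rv_H(w)$.

The second step needs no further simulation. Its arithmetic cost is not charged in this section.

### 3.3. Near-Optimality

We begin with an exact formula for the extrapolation error. Let $\Lambda(A)$ consist of the intervals lying entirely to the left of all members of $A$, with $\Lambda(\emptyset)=\mathcal I$. Define $\partial_A^+$ like $\partial_A$, but with $\bar A\cup\Lambda(A)$ in place of $\bar A$.

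**Lemma 4.** For every $q\ge0$,

$$g-\mathcal E_qg=\sum_{|A|=q}(\partial_A^+g-\partial_Ag).$$

*Proof.* Add the intervals of $\Lambda(A)$ to $\bar A$ one at a time. Order them by left endpoint, with larger intervals first in case of ties.

The intervals preceding $J$ either contain $J$ or lie entirely to its left. Also, an interval containing $J$ is either in $\Lambda(A)$ or contains the leftmost member of $A$. Hence, just after $J$ is added, the current set is $\overline{A\cup\{J\}}\cup\Lambda(A\cup\{J\})$. Telescoping gives

$$\partial_A^+g=\partial_Ag+\sum_{J\in\Lambda(A)}\partial^+_{A\cup\{J\}}g.$$

Each nonempty family has exactly one representation as such an $A\cup\{J\}$. Starting from $g=\partial_\emptyset^+g$, we obtain $g=\sum_{|A|<q}\partial_Ag+\sum_{|A|=q}\partial_A^+g$. ■

The next lemma is the main estimate. The two terms $\partial_A^+$ and $\partial_A$ differ only through the state at the start of $A$, and this state varies very little.

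**Lemma 5.** Assume (2), with the last bound weakened to $e^{\mu'\Delta}$, where $\mu'=\mu+C/L$. Let $b\le H$ be a multiple of $\ell$, let $g(w)$ be the state at step $b$, and set $h=(\delta e^{\mu b\Delta})^{1/r}$. If $|A|=q$ with $1\le q\le r$, then

$$\|\partial_Ag\|\lesssim\tau_A\,h^{q(r-1)+1},\qquad \|\partial_A^+g-\partial_Ag\|\lesssim\tau_A\,h^{q(r-1)+r}.$$

*Proof.* Both expressions vanish unless all members of $A$ lie in $[0,b)$, so assume that they do. Fix $w$, with trajectory $(x_k)$. By (3), $h^r\le L^{-2}$.

*Step 1: weighted norms.* At step $k\le b$, use the norm $e^{\mu'(b-k)\Delta}\|\cdot\|$. For a map from one step to a later one, this change does not increase the norms of derivatives of order at least one. It multiplies the norms of vectors by at most $Ce^{\mu b\Delta}$. Thus the bound of Lemma 3 becomes

$$\|D^i(\Phi_{w'}-\Phi_w)\|\le C_1\tau h^{r-i},\qquad 0\le i\le r,\tag{7}$$

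for the pairs of sequences considered there. Each transition now has first derivative at most 1, and higher derivatives at most $B\Delta$. By the chain rule and induction on $i$, a composition of transitions has $i$th derivative at most $C(1+T)^{i-1}\lesssim1$, for $1\le i\le r$. This holds as long as its trajectory stays where (2) applies.

*Step 2: a tube.* Let $K_k$ be the closed ball of weighted radius $C_1k\Delta h^r$ around $x_k$. This radius is at most $C_1T/L^2\le1/4$. The part of $w$ on a cell $[k,k')$ does not increase the distance to the trajectory. By (7), its macro action therefore maps $K_k$ into $K_{k'}$.

Hence all sequences $w_Q$ pass through these balls at the ends of their cells. Intermediate states in a cell are within $B\delta^{1/r}$ of its initial state. So the bounds of Step 1 hold on the balls for all compositions of these macro actions.

For a map $G$ on one of the balls $K$, put

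$$|G|_i=\sup_{x\in K}\|D^iG(x)\|+h^{1-r}\sup_{x,y\in K}\|D^iG(x)-D^iG(y)\|.$$

This combination of supremum and oscillation is submultiplicative under products of tensor-valued functions. It does not increase when such a function is composed with a map into $K$. Since $K$ has diameter $\lesssim h^r$,

$$|G|_i\lesssim\sup\|D^iG\|+h\sup\|D^{i+1}G\|,\qquad i<r.\tag{8}$$

*Step 3: successive differences.* Number the members of $A$ from right to left as $I_1,\dots,I_q$. Outside them, use the macro actions of $w_{\bar A}$. Let $G_0$ be the map from the right end of $I_1$ to step $b$.

For $j\ge1$, let $\Phi^1$ and $\Phi^0$ be the maps from the right end of $I_{j+1}$ to the right end of $I_j$, with $I_j$ halved and not halved, respectively. For $j=q$, start them at the left end of $I_q$. Put $G_j=G_{j-1}\circ\Phi^1-G_{j-1}\circ\Phi^0$. We claim that

$$|G_j|_i\lesssim\tau_{I_1}\cdots\tau_{I_j}\,h^{j(r-1)+1-i},\qquad 0\le i\le r-j,\quad (i,j)\ne(0,0).\tag{9}$$

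For $j=0$, this follows from (8) when $i<r$, and from $\sup\|D^rG_0\|\lesssim1$ when $i=r$.

Let $j\ge1$ and $E=\Phi^1-\Phi^0$. Lemma 3 compares the part of $w$ on $I_j$ both with its macro action and with the concatenated macro actions of its halves. By (7), the chain rule and (8),

$$|E|_i\lesssim\tau_{I_j}h^{r-i}\quad(0\le i<r),\qquad |\Phi^s|_i\lesssim1\quad(1\le i<r).$$

By convexity, $\Phi^s$ maps into the ball on which $G_{j-1}$ is considered. Differentiating (5) $i$ times gives a bounded number of terms

$$D^{a+1}G_{j-1}(\Phi^s)\big[D^{a'}E,\,D^{c_1}\Phi^s,\dots,D^{c_a}\Phi^s\big],$$

with $c_1,\dots,c_a\ge1$ and $a'+c_1+\dots+c_a=i$. Since $i\le r-j$, the bounds above and the induction hypothesis cover every factor. Each term contributes

$$\lesssim\tau_{I_1}\cdots\tau_{I_j}\,h^{(j-1)(r-1)-a}\,h^{r-a'}.$$

As $a+a'\le i$ and $h\le1$, this proves (9).

Finally, $\partial_Ag(w)=G_q(x)$ and $\partial_A^+g(w)=G_q(x^+)$ for two points $x,x^+$ of the ball at the left end of $I_q$. Both claims follow from (9) with $j=q$ and $i=0$. ■

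**Proposition 1.** For $1\le q\le r$ and $|A|=q$, uniformly on $U^H$,

$$|\partial_Av_H|\lesssim\tau_A\,\delta^{\min\{\theta,\;q-(q-1)/r\}},\qquad |v_H-\mathcal E_qv_H|\lesssim\delta^{\min\{\theta,\;q+1-q/r\}}.$$

*Proof.* Group the blocks into $O(T)$ consecutive windows of duration at most 1. Consider one window $[a,b)$. Fix a smooth compactly supported function $\xi$ with $\xi(t)=e^{-t}$ on $[0,1]$, and add two coordinates to the state:

$$t_{k+1}=t_k+\Delta,\quad t_0=-a\Delta,\qquad y_{k+1}=y_k+\Delta\,\xi(t_k)\rho(x_k,u_k)/L,\quad y_0=0.$$

In the norm $\|x\|+|t|+|y|$, this system satisfies the hypothesis of Lemma 5, with $B$ replaced by $C$. The contribution of the window to $v_H$ is $\frac{1-\gamma}{\Delta}\gamma^aL\,(y_b-y_a)$.

Apply Lemma 5 at steps $a$ and $b$. Since $\delta e^{\mu b\Delta}\le1$ and $\mu\theta=1$, every $s>0$ satisfies

$$\gamma^a(\delta e^{\mu b\Delta})^s\le e^{-a\Delta}(\delta e^{\mu b\Delta})^{\min\{s,\theta\}}\le e\,\delta^{\min\{s,\theta\}}.$$

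Summing over the windows proves the first bound. The second follows in the same way from Lemma 4, because $\sum_{|A|=q}\tau_A\le Z^q\lesssim1$. ■

**Theorem 1.** Let $n\ge\max\{3,\Delta^{-2}\}$ and $1\le S\le\infty$. There is a deterministic reward-only $(n,S)$-planner whose loss on every problem in $\mathcal C_\Delta$ is at most

$$C\,\zeta^\theta\log^C(e+1/\zeta).$$

Its simulations do not depend on the problem, and they determine the value of every action sequence to this accuracy.

*Proof.* Values lie in $[0,1]$, so we may assume that $\zeta$ is small. We use ESP. Proposition 1 with $q=r$ gives $|v_H-\mathcal E_rv_H|\lesssim\delta^\theta$. Truncation at $H$ and the rounding of Lemma 1 add errors of the same order. So all values are predicted within $\lesssim\delta^\theta$, and ESP has loss $\lesssim\delta^\theta$.

ESP uses at most $\delta^{-C}$ partitions. Each has at most $H/\ell+r\log_2\ell\le CL\delta^{-1/r}$ cells. Hence the number of simulated sequences is at most

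$$\exp(CL^2\delta^{-1/r}).\tag{10}$$

The number of pieces in such a sequence is at most $H/\ell_0$ plus the number of cells. By Lemma 2, the sequence has at most $CL^2\delta^{-1/2}$ switches.

Choose $\delta=C_2\zeta\log^{2r}(1/\zeta)$, with $C_2$ large. Then $L\le\log(1/\zeta)$, the number of switches is at most $S$, and (10) is at most $n^{1/4}$. In the original sampling period, each sequence has at most $T/\Delta\le T\sqrt n$ steps. Since $T=O(\log\log n)$, the budget is respected. ■

## 4. Extrapolated Planning with Limited Running Time

We now charge all computation to the budget. Running time counts bit operations, and a simulator call returns $j$ binary digits of the reward at cost $j$. We take $1/\Delta$ to be an integer, and define

$$\alpha=\min\{r/\mu,\;2r-1/2\}=r\min\{\theta,\;2-1/(2r)\}.$$

The algorithm keeps only the second-order formula $\mathcal E_2$, and maximizes it approximately.

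**Theorem 2.** For $n\ge\max\{C,\Delta^{-2}\}$, a randomized reward-only planner with running time at most $n$ has loss at most

$$C(\log n)^{-\alpha}(\log\log n)^C$$

on every problem in $\mathcal C_\Delta$. It simulates only sequences with at most $(\log n)^{r/2}$ switches.

*Proof.* Run the first step of ESP. If $\ell=1$, this evaluates all of $U^H$ and we return the best sequence. Assume therefore that $\ell\ge2$.

*Step 1: a quadratic model.* Enumerate the assignments $\kappa$ of an $r$-equivalence class to each block, and fix one. For a sequence with these block classes, the *pattern* of $I\in\mathcal I$ lists the classes of both halves of every interval containing $I$, including $I$ itself.

Use indices $e=(I,\pi)$, where $\pi$ is a pattern that can occur at $I$, and put $\tau_e=\tau_I$. There are at most $\exp(CL^2)$ indices. They can be listed by checking that the classes of two halves concatenate to the class of their parent. Let $p(w)$ be the indicator vector of the patterns of $w$.

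The number $\partial_Av_H(w)$ depends only on $\kappa$ and the patterns of the members of $A$. Drop from $\mathcal E_2v_H(w)$ the pairs of intervals lying in the same block. What remains is $\Psi(p(w))$, where

$$\Psi(p)=v_\kappa+g^{\mathsf T}p+p^{\mathsf T}Rp$$

has known coefficients, and $R_{ee'}=0$ for indices in the same block. By Proposition 1, $|R_{ee'}|\le a\tau_e\tau_{e'}$ with $a=CL^C\delta^{\min\{\theta,\,2-1/r\}}$. The dropped pairs contribute $\lesssim a\delta^{1/r}$. Since $3-2/r\ge2-1/(2r)$, Proposition 1 gives

$$|v_H(w)-\Psi(p(w))|\lesssim\delta^{\alpha/r}.\tag{11}$$

*Step 2: an exact relaxation.* Let $\mathcal P$ be the polytope of vectors $p\ge0$ satisfying two conditions. For each block $I$, the entries $p_{I,\pi}$ sum to 1. For every other $I\in\mathcal I$, with parent $I'$, and each pattern $\pi'$ of $I'$, the entries $p_{I,\pi}$ with $\pi$ extending $\pi'$ sum to $p_{I',\pi'}$.

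The polytope contains all $p(w)$. Conversely, $p\in\mathcal P$ defines a random sequence: draw patterns from each block downward with the corresponding conditional probabilities, independently across blocks. The smallest halves are single actions, and by concatenation the resulting sequence $w$ has the drawn patterns. Thus $\mathbb E\,p(w)=p$, and independence gives

$$\mathbb E\,\Psi(p(w))=\Psi(p).\tag{12}$$

*Step 3: optimization.* Let $p^*$ maximize $\Psi$ on $\mathcal P$. By (6), the numbers $\tau_ep_e^*/Z$ form a probability distribution. Draw $N=\lceil\delta^{-1/r}\rceil$ independent indices $e_j$ from it, and set

$$\tilde p=\frac ZN\sum_{j=1}^N\frac{\mathbf 1_{e_j}}{\tau_{e_j}},$$

where $\mathbf 1_e$ is a unit coordinate vector. Each $(R\tilde p)_e$ is an average of independent variables bounded by $aZ\tau_e$, with mean $(Rp^*)_e$. By Hoeffding's inequality and a union bound, some choice of the indices satisfies

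$$|(R(p^*-\tilde p))_e|\le\varepsilon\tau_e\quad\text{for all }e,\qquad \varepsilon=CaZL/\sqrt N.$$

The algorithm enumerates all $N$-tuples of indices. For each, it solves the linear program

$$\max_{p\in\mathcal P}\ v_\kappa+g^{\mathsf T}p+p^{\mathsf T}R\tilde p\qquad\text{subject to}\quad|(R(p-\tilde p))_e|\le\varepsilon\tau_e\ \text{ for all }e.$$

On the feasible set, the objective differs from $\Psi(p)$ by at most $\varepsilon Z\lesssim a\delta^{1/(2r)}\lesssim\delta^{\alpha/r}$. At least one program admits $p^*$. Keep the best solution over all tuples and all $\kappa$, and return a sequence drawn from it. By (11) and (12), the loss is $\lesssim\delta^{\alpha/r}$.

*Step 4: cost.* The number of programs is bounded by an expression of the form (10), and each has size $\exp(CL^2)$. Since $\tau_e\ge\delta^{2r+2}$ and $\sum_ep_e\le H\le\delta^{-C}$, coefficients with $O(L)$ binary digits preserve all the estimates. The final draw can be performed within total variation distance $\delta^r$ at cost $\exp(CL^2)$.

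Choose $\delta$ as in Theorem 1, with $S=(\log n)^{r/2}$ and $C_2$ large. The programs then cost at most $n^{1/4}$, and the simulations cost at most $n^{3/4}\log^Cn$. ■

## 5. Worst-Case Problems

In this section, $B$ exceeds a constant $B_0(r,\mu)$. All problems start at the origin and use the $\ell_1$ norm. The actions are $u=\pm1$, and any further actions duplicate these. We write $\dot x=F$ as shorthand for the recursion (1). The state includes a clock $t$ and a position $y$, with $\dot t=1$ and $\dot y=u$.

Fix piecewise polynomial $C^r$ functions with rational coefficients and breakpoints, as follows:

- $\omega:\mathbb R\to[0,1]$ vanishes outside $(1/2,1)$ and equals 1 on $[0.6,0.9]$.
- $\varphi:\mathbb R\to[0,1]$ vanishes on $(-\infty,1/2]$ and equals 1 on $[1,\infty)$.
- $\psi$ is odd, $0\le\psi'\le1$, $\psi(s)=s$ for $|s|\le1/2$, and $\psi(s)=1$ for $s\ge2$.

The first two constructions create a signal of small size $\delta$ and may amplify it before paying a reward. If $\mu\le1/r$, put $T=2$ and $\chi=0$. Otherwise, put $T=\mu^{-1}\log(1/(8\delta))$, and let $\chi:\mathbb R\to[0,1]$ vanish outside $(2,T)$ and equal 1 on $[10,T-8]$. We choose it with $|\chi'|\le1/4$ and derivatives bounded independently of $T$. Set

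$$\bar\mu=\frac{e^{\mu\Delta}-1}{\Delta},\qquad \eta=\delta\prod_k\big(1+\Delta\bar\mu\chi(k\Delta)\big)\le\frac18.$$

In the first case $\eta=\delta$. In the second, $\eta\ge c$ and $e^{-T}=(8\delta)^{1/\mu}$. So, for $\Delta\le0.1$, both cases give

$$V:=(1-\gamma)\sum_k\gamma^k\eta^r\omega(k\Delta-T)\ge c\,\delta^\theta.\tag{13}$$

### 5.1. A Hidden Sign Pattern

**Proposition 2.** Let $B\ge B_0$, $n\ge3$ and $\Delta\le c/\log n$. Every informed $(n,\infty)$-planner has loss at least $c(\log n)^{-r\theta}$ on some problem in $\mathcal C_\Delta$ of dimension $O(\log n)$. For reward-only planners, dimension three suffices.

*Proof.* Let $N=\lceil16\log n\rceil$, and let $h$ be the largest multiple of $\Delta$ not exceeding $1/N$. We may assume $h\ge100\Delta$. For a small constant $c_1$, add the coordinates

$$\dot z_i=c_1h^r\,\omega(t/h-i)\,\psi(20y/h)+\bar\mu\chi(t)z_i,\qquad 0\le i<N.\tag{14}$$

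Let $\bar\omega\ge c$ be the average of $\omega(k\Delta/h)$ over $0\le k<h/\Delta$. Take $\delta=c_1\bar\omega Nh^{r+1}$, which is of order $N^{-r}$.

At time $Nh$, every sequence has $z=\delta a/N$ for some $a\in[-1,1]^N$. After time $T$, it has $z=\eta a/N$. During the first half of each slot $[ih,(i+1)h)$, the position can be steered to any target in $[-h/5,h/5]$, and it can then be kept within $\Delta$ of that target. Using the targets $\pm h/5$ produces any $a\in\{-1,1\}^N$.

For $s\in\{-1,1\}^N$, define the reward

$$\rho_s=\eta^r\omega(t-T)\,\varphi(\langle s,z\rangle/\eta).$$

We check (2). In the relevant region $\|z\|_1\le2$. At any time, the first term of (14) is active for at most one $i$. Also $|\langle s,z\rangle|\le\|z\|_1$. Hence all derivatives up to order $r$ are bounded by $B_0$. The absolute column sums of $Df$ are at most $1+\Delta\max\{\bar\mu,\ \bar\mu/2+Cc_1\}$, which equals $e^{\mu\Delta}$ for small $c_1$.

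Choosing $a=s$ earns $V$. Now draw $s$ uniformly at random. A fixed sequence receives a nonzero reward only if $\langle s,a\rangle>N/2$. By Hoeffding's inequality, this has probability at most $e^{-N/8}$.

Fix the planner's random choices and run it with all rewards zero. This produces at most $n$ simulated sequences and one output. With probability at least $1-(n+1)e^{-N/8}\ge1/2$, all of them also have zero rewards under $\rho_s$. The planner then behaves identically under $\rho_s$ and earns zero. Its loss averaged over $s$ is therefore at least $V/2$, and (13) applies.

For a reward-only planner, replace $z$ by the scalar $\langle s,z\rangle$. By (14), this scalar obeys a closed equation together with $t$ and $y$. The same bounds hold and the rewards are unchanged. ■

### 5.2. A Reward Visible Only with Many Switches

**Proposition 3.** Let $B\ge B_0$ and $\Delta\le c/S$. For any $n$, every informed $(n,S)$-planner has loss at least $cS^{-2\theta}$ on some three-dimensional problem in $\mathcal C_\Delta$.

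*Proof.* Put $\sigma=1/(100S)$ and $\delta=c_1\sigma^2/20$, and assume $\Delta\le\sigma/5$. Consider

$$\dot z=c_1\omega(t)\psi(y)^2+\bar\mu\chi(t)\psi(z),\qquad \rho_\pm=\eta^r\omega(t-T)\big(1-\varphi(z/(4\eta))\big)\varphi(\pm y).$$

The bounds (2) follow as before.

A run spends time at most $3\sigma$ in $\{|y|\le\sigma\}$. So a sequence with at most $S$ switches has $|y|>\sigma$ for time at least $1/5$ within $[0.6,0.9]$. Hence $z\ge4\delta$ at time 1. The later dynamics of $z$ are monotone, and linear for $0\le z\le1/2$. Thus $z\ge4\eta$ after time $T$, and all simulated rewards are zero under both $\rho_+$ and $\rho_-$.

Alternating the action at every step until time 1 gives $z\le c_1\Delta^2\le\delta$, and so $z\le\eta$ after time $T$. Holding the appropriate action from time 1 onward then earns $V$.

The planner's output has the same distribution in both problems. Since $\varphi(y)+\varphi(-y)\le1$, its two values sum to at most $V$. One of the two losses is therefore at least $V/2$. ■

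The same count of runs, applied to $\dot y=u$ and $\rho=1-\psi(y)^2$, gives $v^*-v_S^*\ge cS^{-2}$ for $\Delta\le c/S$. When $\mu<1$ we have $\theta>1$. With a sufficient budget, ESP then has a strictly better worst-case rate in $S$ than any method that returns a sequence with at most $S$ switches.

**Theorem 3.** Let $B\ge B_0$, $n\ge3$ and $n^{-1/2}\le\Delta\le c\sqrt\zeta$. The minimax loss $\mathcal R(n,S)$ of $(n,S)$-planners on $\mathcal C_\Delta$ satisfies

$$c\,\zeta^\theta\le\mathcal R(n,S)\le C\,\zeta^\theta\log^C(e+1/\zeta).$$

This holds both for reward-only and for informed planners. The lower bound does not need $\Delta\ge n^{-1/2}$.

*Proof.* The upper bound is Theorem 1. If $S^{-2}\ge(\log n)^{-r}$, then $\zeta\le2S^{-2}$ and Proposition 3 applies. Otherwise $\zeta\le2(\log n)^{-r}\le2(\log n)^{-2}$, and Proposition 2 applies. ■

### 5.3. A Maximum Cut Problem

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $m$ variables in time $O(2^{cm})$. We use a standard consequence of the sparsification lemma [17], the quasi-linear PCP theorem [18], and the linear-size reductions of [19]:

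> There are constants $D_0,c_0>0$ with the following property. Under rETH, for no $\varepsilon>0$ does a bounded-error algorithm with running time $\exp(O(N^{1-\varepsilon}))$ estimate, within $c_0N$, the maximum cut of all graphs with at most $N$ vertices, at most $N$ edges, and degrees at most $D_0$.

**Theorem 4.** Assume rETH, and let $B\ge B_0$ and $\alpha'>\alpha$. No randomized planning algorithm with running time $n$ has loss $O((\log n)^{-\alpha'})$ uniformly over integers $1/\Delta\le\sqrt n$ and problems in $\mathcal C_\Delta$. If $\alpha'>2r-1/2$, this holds even when the algorithm is given formulas for $f$ and $\rho$.

*Proof.* If $\alpha<2r-1/2$, then $\alpha=r\theta$ and the first claim follows from Proposition 2. It remains to treat $\alpha'>2r-1/2$.

Take a graph as above, with maximum cut $m^*$. By padding, assume that $N$ is a large power of two. Let $W$ be the $N\times N$ matrix with a row $(\mathbf 1_i-\mathbf 1_j)^{\mathsf T}/2$ for each edge $ij$, and zeros elsewhere. By convexity,

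$$\max_{a\in[-1,1]^N}\|Wa\|_2^2=m^*,$$

and the maximum is attained at a sign vector $a^*$.

Let $P=\mathcal H\Sigma W$, where $\mathcal H$ is a Hadamard matrix with entries $\pm1$ and $\Sigma$ is diagonal with independent random signs. Put $\beta(a)=Pa/(\sqrt N\log N)$. Then

$$|P_{ji}|\le D_0,\qquad \|\beta(a)\|_2^2=\|Wa\|_2^2/\log^2N.$$

By Hoeffding's inequality, $\|\beta(a^*)\|_\infty\le1/2$ with probability at least $1-2Ne^{-(\log N)^2/8}$, which tends to 1. Assume that this event holds.

Use the dynamics (14) with $\chi=0$, $h=1/(2N)$, $\Delta=h^2$ and rational $c_1$. After the first $N$ slots, $z=c_1\bar\omega h^{r+1}a$. Hence

$$(Pz)_j/h=\lambda\beta_j(a),\qquad \lambda=c_1\bar\omega h^r\sqrt N\log N.$$

Since $r\ge2$, for large $N$ we have $\lambda\le1$ and $|(Pz)_j/h|\le D_0Nh^r\le1/2$. With $Y=\psi(20y/h)$, define

$$\rho=\frac12+h^re^t\sum_{j=0}^{N-1}\omega(t/h-N-j)\Big[2Y\psi\big((Pz)_j/h\big)-\lambda Y^2\Big].$$

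At most one summand is nonzero at any time, and $|(Pz)_j|\le D_0\|z\|_1$. So for large $N$ the problem belongs to $\mathcal C_\Delta$.

Along a trajectory, the bracket in slot $N+j$ equals $\lambda[\beta_j^2-(Y-\beta_j)^2]$. The factor $e^t$ cancels the discount. Therefore a sequence $w$ that records the vector $a(w)$ satisfies

$$v(w)\le\tfrac12+\nu\|Wa(w)\|_2^2,\qquad \nu=\frac{1-\gamma}{\Delta}\cdot\frac{\bar\omega h^{r+1}\lambda}{\log^2N}\ge\frac{c\,N^{-2r-1/2}}{\log N}.$$

Conversely, record $a^*$, and in slot $N+j$ steer $y$ to the target $h\beta_j(a^*)/20$. Then $|Y-\beta_j|\le20h$ whenever that slot pays a reward. Thus

$$v^*\ge\tfrac12+\nu\,(m^*-400Nh^2\log^2N)\ge\tfrac12+\nu(m^*-1).$$

For every $w$, it follows that

$$0\le m^*-\|Wa(w)\|_2^2\le1+\frac{v^*-v(w)}{\nu}.$$

Choose $\varepsilon>0$ with $(1-\varepsilon)\alpha'>2r-1/2$, and run the supposed planner with $n=\lceil\exp(N^{1-\varepsilon})\rceil$. For large $N$ we have $n\ge\Delta^{-2}$, and the loss is $o(\nu N)$. By Markov's inequality, $\|Wa(w)\|_2^2$ estimates $m^*$ within $o(N)$ with probability tending to 1.

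The formulas have size polynomial in $N$, and can be evaluated in time polynomial in $N$ and the requested precision. The whole computation therefore takes time $\exp(O(N^{1-\varepsilon}))$, contradicting rETH. ■

## 6. Conclusions and Future Work

For smooth, rapidly sampled systems of arbitrary dimension, we determined the minimax loss as a joint function of the simulation budget and the switch limit on the search, up to logarithms of the accuracy. The two resources balance at $S=(\log n)^{r/2}$. With that many switches, restricting the search does not change the optimal exponent. For $r=2$ and $\mu\le1/2$, about $\log n$ switches give the optimal simulation rate $(\log n)^{-4}$. Under rETH, the optimal rate in running time is then $(\log n)^{-7/2}$.

These are worst-case results. The constants grow quickly with $M$ and $r$, and we have not evaluated the algorithms numerically. For a fixed sampling period and $n\to\infty$, exhaustive search eventually becomes affordable and gives better rates.

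Several questions remain open. The lower bound in $n$ for informed planners and the running-time lower bound use the $\ell_1$ norm in growing dimension, so the Euclidean exponents may be different. Our simulation lower bounds also do not cover simulators that can be restarted at unreachable states. Finally, combining extrapolation with optimistic node selection could give instance-dependent bounds, like those that the near-optimality degree provides in [1].
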